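# The Price of Monad Laws for Interleaving Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interleaving search of miniKanren is complete, but re-bracketing a conjunction can change the order of its answers. We ask whether other rules for conjunction and disjunction can repair this. We consider all deterministic schedulers which combine the streams of subgoals, see only whether an element is an answer or a silent step, and pass on every silent step they consume. If such a scheduler is complete and re-bracketing never changes the first answer, then it takes at least $2^n$ steps on some goals of size $O(n)$ which interleaving search solves in $O(n)$ steps. For stepwise schedulers, which read one element at a time without lookahead or buffering, the bound holds on goals with no disjunction or recursion. For them it also applies to both ways of distributing conjunction over disjunction. We construct complete schedulers which obey these laws and match the bound on such goals, up to a constant in the exponent. Finally, we show that the bound for associativity fails if there are two kinds of silent step, or if silent steps may be merged.

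## 1 Introduction

A goal in miniKanren produces a lazy stream of answers and silent steps, and the connectives combine such streams without looking inside the goals [3,5]. The silent steps let a disjunction switch away from a diverging branch. Rozplokhas, Vyatkin and Boulytchev [9] gave this search an operational semantics and proved it sound and complete. They concluded that logical transformations of a program preserve its set of ground solutions, and noted that other behavior may change.

A programmer usually asks for the first few answers, so their order matters too. Conjunction is commonly described as a monadic bind, yet for interleaving streams the monad laws are known to hold only up to the order of answers [6]. The rules for conjunction and disjunction in [9] are one choice among many. One may therefore hope that a better choice would stay complete and efficient while making conjunction associative.

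In this paper we show that no such choice exists in a broad class. First, we define *schedulers*: deterministic strategies which combine streams, do not inspect the contents of answers, and pass on every silent step they read. Then we prove that a complete scheduler for which re-bracketing preserves the first answer is exponentially slower than interleaving search on some goals. For *stepwise* schedulers, which like the rules of [9] have no lookahead and no buffer, the slowdown occurs even on goals that involve no search. We also construct complete stepwise schedulers that obey the laws at this price. Finally, we classify the other transformations listed in [9] for stepwise schedulers, and give two relaxations of the model under which associativity becomes cheap.

## 2 The Language

We use the language of [9]. Goals are unifications $t_1\equiv t_2$, conjunctions, disjunctions, goals $\mathbf{fresh}\ x\,.\,g$, and invocations of defined relations. The *size* of a goal counts these constructs. An *environment* $e$ consists of a substitution and a counter of allocated variables. A *label* is either the silent label $\circ$ or an environment, which is then called an *answer*.

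The *trace* $\mathrm{tr}(g,e)$ is the finite or infinite sequence of labels produced by $g$ in $e$, one per transition. We keep the following rules fixed throughout.

- The trace of a unification has one label: the updated environment on success, and $\circ$ on failure.
- The trace of a **fresh** goal or an invocation is $\circ$ followed by the trace of the instantiated body.

Written in terms of traces, with $\varepsilon$ the empty sequence, the remaining rules of interleaving search are

$$
\begin{aligned}
\mathrm{tr}(g_1\vee g_2,e)&=\circ\,(\mathrm{tr}(g_1,e)\oplus \mathrm{tr}(g_2,e)), &
\mathrm{tr}(g_1\wedge g_2,e)&=\circ\,(\mathrm{tr}(g_1,e)\otimes g_2),\\
\varepsilon\oplus t&=t, & \varepsilon\otimes g&=\varepsilon,\\
(l\,s)\oplus t&=l\,(t\oplus s), & (\circ\,s)\otimes g&=\circ\,(s\otimes g),\\
&& (e\,s)\otimes g&=\circ\,(\mathrm{tr}(g,e)\oplus(s\otimes g)).
\end{aligned}
$$

These are the rules we allow to be replaced.

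A *derivation* of an answer is a finite tree which selects one side of each disjunction it meets, solves both sides of each conjunction from left to right, enters bodies, and has successful unifications at its leaves. Its size is its number of vertices.

We assume two constants $0$ and $1$ and a relation defined by $\mathit{loop}=\mathit{loop}$, whose trace is $\circ^\omega$. We write $\top$ for $0\equiv0$ and $\bot$ for $0\equiv1$. We write $\triangleright g$ for $\mathbf{fresh}\ y\,.\,g$ with $y$ unused, so $\triangleright$ delays a goal by one step. We also put

$$
\delta_a=\triangleright^a\top,\qquad u=\top\vee \mathit{loop},\qquad
\mathit{choice}(x)=(x\equiv0\vee x\equiv1),\qquad
\mathit{test}_i(x)=(x\equiv i\vee \mathit{loop}),
$$

and $p_i(x)=\mathit{choice}(x)\wedge\mathit{test}_i(x)$ for $i\in\{0,1\}$.

As an example, interleaving search returns the values of $xy$ for $(\mathit{choice}(x)\wedge\mathit{choice}(y))\wedge\top$ in the order $00,01,10,11$. For $\mathit{choice}(x)\wedge(\mathit{choice}(y)\wedge\top)$ the order is $00,10,01,11$.

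## 3 Schedulers

In this section we describe the searches to which our bounds apply. Each evaluation of a disjunction or conjunction is performed by a *node*, which reads several traces, called its *threads*, and emits its own trace.

The threads of $g_1\vee g_2$ are the traces of $g_1$ and $g_2$. A node for $g_1\wedge g_2$ starts with one thread, the trace of $g_1$, called the *source*. Reading an answer $e'$ from the source opens a new thread $\mathrm{tr}(g_2,e')$.

**Definition 1.** A node has a buffer and can take the following actions:

- idle, emitting $\circ$;
- read the next label of a thread, whereupon a silent label is emitted at once, an answer of the source opens a thread, and any other answer goes to the buffer;
- remove an answer from the buffer and emit it;
- stop, provided that all threads are exhausted and the buffer is empty.

The *history* of a node records its past actions and, for each moment so far, whether the next label of each thread was silent, an answer, or absent. Threads and buffered answers are identified by their order of arrival. A *scheduler* is a pair of functions, one for each connective, from histories to permitted actions.

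A scheduler may use unbounded memory and need not be computable. It cannot see the text of a goal or the contents of an answer. Since it passes on every silent step, the length of a trace accounts for the silent work of all subgoals.

**Definition 2.** A scheduler is *stepwise* if its nodes work in rounds that emit one label each. In a round the node either idles, or reads one label and emits it, an answer of the source being emitted as $\circ$. The choice of a round may depend on which threads are exhausted, but not otherwise on unread labels.

The interleaving search and the cut-free SLD search of [9] are stepwise.

The *shape* of a trace is obtained by replacing every answer with $\bullet$. The actions of a node depend only on the shapes of its threads. The *$t$-prefix* of a trace is its part up to and including the $t$-th silent label, or the whole trace if there are fewer silent labels.

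**Lemma 1 (Continuity).** *Under any scheduler all traces are well defined and their $t$-prefixes are finite. The actions by which a node produces its $t$-prefix depend only on the shapes of the $t$-prefixes of its threads. Every occurrence of an answer in a trace has a derivation, and different occurrences have different derivations.*

The proof is an induction, given in Appendix A.1.

The completeness theorem of [9] says that every ground solution of a goal agrees, on the queried variables, with an instance of an answer in its trace. We call a scheduler *complete* if this holds for it. The lower bounds use only one consequence: a goal which has a derivation produces an answer.

We are mainly interested in three laws:

$$
\begin{aligned}
(g_1\wedge g_2)\wedge g_3&=g_1\wedge(g_2\wedge g_3), &&\text{(A)}\\
(g_1\vee g_2)\wedge g_3&=(g_1\wedge g_3)\vee(g_2\wedge g_3), &&\text{(D1)}\\
g_1\wedge(g_2\vee g_3)&=(g_1\wedge g_2)\vee(g_1\wedge g_3). &&\text{(D2)}
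\end{aligned}
$$

**Definition 3.** A scheduler *respects* a law if applying the law to a subgoal of the top-level goal never changes the first answer, viewed as a substitution for the queried variables up to renaming.

## 4 The Lower Bound

All goals in this section and the next are built from $\top$, $\bot$, $x\equiv0$, $x\equiv1$ and $\mathit{loop}$ using $\triangleright$, $\wedge$ and $\vee$. The shape of such a goal depends only on the bindings of its own variables. Unless we say otherwise, these variables are unbound. We write $T(g)$ for the number of silent labels before the first answer of $g$.

**Theorem 1 (Price of associativity).** *Let a complete scheduler respect (A). There is a constant $C$ such that for every $n\ge1$ some goal $G_n$ has the following properties:*

1. *it has size at most $Cn$, exactly one derivation, and a single invocation, that of $\mathit{loop}$;*
2. *interleaving search finds its answer within $Cn$ transitions;*
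3. *under the given scheduler, $T(G_n)\ge2^n$.*

The hypothesis concerns which answer comes first, while the conclusion concerns time. We connect the two by a race against a timer.

Call a goal a *pulse* if its shape is $\circ^a\bullet\circ^\omega$ for some $a$. Two pulses with the same $T$ have the same shape. A node with an infinite thread can never stop. Under a complete scheduler, a goal with exactly one derivation and an infinite trace is a pulse.

**Lemma 2 (Time is observable).** *Let a complete scheduler respect a law, and let $g$ and $g'$ be the two sides of an instance of that law. If both are pulses, then $T(g)=T(g')$.*

*Proof.* Suppose that $a=T(g)<T(g')=b$, and let $z$ be a new variable. For $m\ge a$ and $q\ge0$ consider a disjunction node whose threads have shapes $\circ^m\bullet\circ^\omega$ and $\circ^q\bullet$. The goal $\triangleright^{m-a}g\vee\triangleright^q(z\equiv1)$ is evaluated by such a node, so the node emits an answer. Let $W(m,q)$ be the side, left or right, from which its first answer comes. This side is visible in the answer, since only the right side binds $z$.

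Applying the law in the context $\triangleright^j[\;]\vee\triangleright^q(z\equiv1)$ gives $W(a+j,q)=W(b+j,q)$ for all $j$ and $q$. Hence

$$W(a,q)=W(a+k(b-a),q)\qquad\text{for all }k,q\ge0.$$

The goal $g\vee\mathit{loop}$ produces an answer. By continuity, $W(a,q)$ is "left" for some large $q$, which we fix. The goal $\mathit{loop}\vee\triangleright^q(z\equiv1)$ also produces an answer, so $W(m,q)$ is "right" for all large $m$. This contradicts the displayed equality. ∎

The idea behind the theorem is that, next to a diverging branch, a second diverging branch looks the same as one that fails late. Associativity forces the scheduler to treat the two alike in all subsequent computation. It then keeps reserving time for branches that have already failed.

*Proof of Theorem 1.* The goals $u\wedge p_0(x)$ and $u\wedge p_1(x)$ are pulses. Fix $j$ larger than both of their values of $T$, and put

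$$d_i(x)=\mathit{choice}(x)\wedge(x\equiv i\vee\triangleright^j\bot).$$

The goals $\mathit{loop}$ and $\triangleright^j\bot$ have the same $j$-prefix. By continuity, $T(u\wedge d_i)=T(u\wedge p_i)$. Both goals are pulses, so **$u\wedge d_i$ and $u\wedge p_i$ have the same shape**.

We construct goals $R_k$ with exactly one derivation and with $T(u\wedge R_k)\ge2^k$. Start with $R_0=\triangleright\top$. Given $R=R_k$, let $\theta=T(u\wedge R)\ge1$ and let $x$ be a new variable. For each $i\in\{0,1\}$,

$$
\begin{aligned}
T(u\wedge(d_i\wedge R))&=T((u\wedge d_i)\wedge R)\\
&=T((u\wedge p_i)\wedge R)\\
&=T(u\wedge(p_i\wedge R))\\
&\ge T(p_i\wedge R)\\
&=T(\mathit{choice}(x)\wedge(\mathit{test}_i(x)\wedge R)).
\end{aligned}
$$

All these goals are pulses, and the first, third and fifth lines follow from Lemma 2. The second line uses the equality of shapes. The fourth holds because a node emits every silent label it reads.

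Consider the top node of the last goal. The thread opened by the answer $x=i$ has the shape of $u\wedge R$, so it begins with $\theta$ silent labels. The thread opened by $x=1-i$ is $\circ^\omega$.

Compare this with a reference run, in which the source is the same and both opened threads are $\circ^\omega$. The reference run does not depend on $i$. The actual run agrees with it up to and including the action that reads the $\theta$-th label of the thread for $x=i$. By completeness this action occurs, for both values of $i$.

Choose the $i$ for which it occurs later in the reference run. By then the node has read $\theta$ silent labels from each of the two threads, and has emitted no answer. Thus $R_{k+1}=d_i(x)\wedge R_k$ satisfies $T(u\wedge R_{k+1})\ge2\theta$.

The goal $G_n=u\wedge R_n$ has properties 1 and 3. Under interleaving search, $d_i$ has a trace of bounded length with one answer. The trace of $d_i\wedge R_k$ is longer by one than the traces of its two conjuncts together, so the trace of $R_n$ has length $O(n)$. In $G_n$ the thread for $R_n$ is opened after a constant number of transitions and then receives every second one. This gives property 2. ∎

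The proof has two further consequences. First, it uses associativity only three times for each doubling. Suppose a complete scheduler merely guarantees that the values of $T$ for two pulses related by (A) differ by a factor of at most $\kappa$. The same argument gives $T(G_n)\ge(2/\kappa^3)^n$, which is still exponential for $\kappa=1.25$.

Second, the lower bound uses little about the fixed rules. It needs only that $\triangleright$ prepends one silent label, that $\mathit{loop}$ is $\circ^\omega$, and that the shape of a unification depends only on its success. It therefore also covers the conventions of µKanren [3], where failure is the empty stream and $\triangleright$ is the inverse-$\eta$-delay.

## 5 Stepwise Schedulers

The goals $G_n$ contain choices and a diverging branch. For stepwise schedulers neither is needed. Call a goal *straight* if it is built from $\top$ using only $\triangleright$ and $\wedge$. Interleaving search evaluates a straight goal in as many transitions as its size.

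**Theorem 2 (Straight goals).** *Let a complete stepwise scheduler respect at least one of (A), (D1) and (D2). There is a constant $C$ such that for every $n\ge1$ some straight goal of size at most $Cn$ needs at least $2^n$ transitions to produce its answer.*

To prove it, we first describe how a stepwise node transforms the time of an answer.

**Lemma 3.** *For a complete stepwise scheduler there are strictly increasing functions on $\mathbb N$ with the following properties.*

1. *The functions $\lambda$ and $\rho$ have disjoint ranges. If $Y$ has an answer and $Z$ has trace $\circ^\omega$, then $T(Y\vee Z)=\lambda(T(Y))$ and $T(Z\vee Y)=\rho(T(Y))$.*
2. *For each $X$ with exactly one derivation there is a function $f_X$ with $f_X(c)>c$. If $Y$ has an answer and shares no variable with $X$, then $T(X\wedge Y)=f_X(T(Y))$.*
3. *The functions $\varphi_0$ and $\varphi_1$ have disjoint ranges. If $Y$ has trace $\circ^\omega$ when $x=1-i$, and first answers after $c$ silent labels when $x=i$, then $T(\mathit{choice}(x)\wedge Y)=\varphi_i(c)$.*

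*Proof.* In each case run the node with every thread other than the source replaced by $\circ^\omega$. Each replaced thread is read infinitely often. Otherwise completeness would fail for $Y=\delta_c$, or for $Y=\triangleright^c\mathit{test}_i(x)$ in the third case, with $c$ large.

Associate with each replaced thread the function that maps $c$ to the number of rounds before its $(c+1)$-th read. These functions are strictly increasing, and different threads of one run have disjoint ranges. In a conjunction the value exceeds $c$, since opening the thread takes a round.

There is no lookahead, so the actual run agrees with this one until the first answer of $Y$ is read. That answer is emitted in the same round. ∎

*Proof of Theorem 2.* Suppose first that the scheduler respects (A) or (D1). We claim that

$$f_X=f_{\delta_a}\quad\text{whenever $X$ has exactly one derivation and } T(X)=a. \tag{1}$$

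For (A), the goals $u\wedge X$ and $u\wedge\delta_a$ are pulses with the same time $f_u(a)$. Hence $T((u\wedge X)\wedge\delta_c)=T((u\wedge\delta_a)\wedge\delta_c)$. Applying Lemma 2 to both sides gives $f_u(f_X(c))=f_u(f_{\delta_a}(c))$.

For (D1), use the pulses $\mathit{loop}\vee X$ and $\mathit{loop}\vee\delta_a$ in the same way. As $\mathit{loop}\wedge\delta_c$ has trace $\circ^\omega$, we get $\rho(f_X(c))=\rho(f_{\delta_a}(c))$. Both $f_u$ and $\rho$ are injective, so (1) follows.

Next we find $X_0$ and $X_1$ for which $f_{X_0}$ and $f_{X_1}$ have disjoint ranges. For (A), take $X_i=p_i(x)$. By Lemma 2,

$$f_{X_i}(c)=T(\mathit{choice}(x)\wedge(\mathit{test}_i(x)\wedge\delta_c)),$$

which lies in the range of $\varphi_i$. For (D1), take $X_0=\top\vee\mathit{loop}$ and $X_1=\mathit{loop}\vee\top$. Lemma 2 gives $f_{X_0}(c)=\lambda(f_\top(c))$ and $f_{X_1}(c)=\rho(f_\top(c))$.

Put $a_i=T(X_i)$. For binary words $w$ define the straight goals $\Delta_\varepsilon=\top$ and $\Delta_{iw}=\delta_{a_i}\wedge\Delta_w$. By (1),

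$$T(\Delta_{iw})=f_{X_i}(T(\Delta_w)).$$

The two functions are injective and have disjoint ranges. Therefore the $2^n$ words of length $n$ give different natural numbers $T(\Delta_w)$, one of which is at least $2^n-1$.

Now suppose that the scheduler respects (D2), and put $f=f_\top$. Lemma 2, applied to $\top\wedge(\delta_c\vee\mathit{loop})$ and to $\top\wedge(\mathit{loop}\vee\delta_c)$, shows that $f$ commutes with $\lambda$ and with $\rho$. Let $j=\max(\lambda(0),\rho(0))$, and note that $f^j(0)\ge j$.

Every composition $v$ of $n$ functions from $\{\lambda,\rho\}$ satisfies $v(0)\le f^{jn}(0)$. Indeed, by induction,

$$\lambda(v(0))\le\lambda(f^{jn}(0))=f^{jn}(\lambda(0))\le f^{j(n+1)}(0),$$

and likewise for $\rho$. The $2^n$ values $v(0)$ are different, so $f^{jn}(0)\ge2^n-1$. Finally, $f^{jn}(0)$ is the value of $T$ for the right-nested conjunction of $jn+1$ copies of $\top$. ∎

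In particular, a complete stepwise scheduler whose nodes idle a bounded number of times respects none of the three laws, because it evaluates straight goals in linear time.

## 6 Lawful Schedulers

The preceding theorems would be vacuous if the laws simply contradicted completeness. In this section we show that they do not.

**Theorem 3.** *There are computable complete stepwise schedulers $S_1$ and $S_2$ such that $S_1$ respects (A) and (D1), and $S_2$ respects (D2). The respective laws preserve all answers together with their positions. Under both schedulers, an answer with a derivation of size $N$ appears within $2^{O(N\log N)}$ transitions, and within $2^{2N+1}$ transitions if the specification contains no disjunction.*

The *address* of position $t\ge1$ is the binary expansion of $t$ without its leading 1. We use addresses for both labels and rounds. Prepending or appending a fixed word preserves the order of addresses. In the rules below, a node told to read an exhausted thread idles instead, and a node stops as soon as it may.

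**Disjunction.** Number the threads 0 and 1. The node idles in round $\varepsilon$, and in round $iv$ it reads thread $i$. Thus the label of thread $i$ with address $v$ receives address $iv$.

**Conjunction in $S_1$.** We would like to give the thread opened by a source answer at address $s$ all rounds whose addresses extend $s$. However, the delays caused by **fresh** and by invocations can make one answer address a prefix of another. We must resolve these conflicts in a way that commutes with prepending a word.

Fix a prefix code $E$ on binary words with

$$|E(v)|=|v|+1+2\lfloor\log_2(|v|+1)\rfloor,$$

for example the Elias gamma code [2] of $|v|+1$ followed by $v$. Let $S$ be the set of answer addresses of the source. The *root* of $s\in S$ is its shortest prefix in $S$. If $s=rv$ with root $r$, put

$$\pi_S(s)=r\,0\,E(v).$$

Prefixes of $s$ occur no later than $s$, so the node can compute this word when it reads $s$. Different roots are incomparable, so the words $\pi_S(s)$ are distinct and form a prefix-free set.

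Once opened, the thread for $s$ owns the rounds whose addresses begin with $\pi_S(s)$. In a round with an owner the node reads the owner. In any other round it reads the source.

**Conjunction in $S_2$.** Here we use suffixes. For the first source answer, at address $s$, let $\omega(s)=0^{|s|+2}$. For every later one, let $\omega(s)$ be the reversal of $01E(s)$. These words form a suffix-free set. The thread for $s$ owns the rounds whose addresses end with $\omega(s)$, and rounds are used as before.

**Lemma 4.** *In both schedulers every thread is opened before the first round assigned to it. Hence its label with address $v$ receives address $\pi_S(s)\,v$ in $S_1$, and $v\,\omega(s)$ in $S_2$.*

The reason is that at least half of the rounds are left to the source. The count is in Appendix A.2.

*Proof of Theorem 3.* The answers of a compound goal and their addresses are determined by those of its constituents. It therefore suffices to compare the two sides of each law in an arbitrary environment.

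Let $P$ be prefix-free and let $S=\bigcup_{q\in P}qS_q$. Then

$$\pi_S(qs)=q\,\pi_{S_q}(s)\qquad(q\in P,\ s\in S_q). \tag{2}$$

Indeed, if $q's'\in S$ is a prefix of $qs$, then $q'$ and $q$ are comparable and hence equal. So the root of $qs$ is $q$ followed by the root of $s$.

For (A), take successive answers of $g_1,g_2,g_3$ with addresses $s_1,s_2,s_3$. Write $\pi(s_1)$ and $\pi(s_2)$ for the words computed in their own traces. In $g_1\wedge(g_2\wedge g_3)$ the resulting answer has address $\pi(s_1)\pi(s_2)s_3$. In $(g_1\wedge g_2)\wedge g_3$ the source answer has address $\pi(s_1)s_2$. By (2) its thread is assigned the word $\pi(s_1)\pi(s_2)$, so the final address is the same.

For (D1), take an answer of disjunct number $i\in\{0,1\}$ at address $s$, followed by an answer of $g_3$ at address $s_3$. By (2) with $P=\{0,1\}$, both sides give the address $i\,\pi(s)\,s_3$. For (D2) in $S_2$, take an answer of $g_1$ at address $s$, followed by an answer of disjunct $i$ at address $v$. Both sides give the address $i\,v\,\omega(s)$.

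By Lemma 4 and induction, every derivation yields an answer. So both schedulers produce all answers of interleaving search, and are complete.

It remains to bound the length $\ell$ of an answer's address, since its position is below $2^{\ell+1}$. A unification has $\ell=0$. A disjunction, a **fresh** or an invocation adds at most 1. A conjunction gives

$$\ell\le\ell_1+\ell_2+3+2\log_2(\ell_1+1).$$

Choose $M=O(\log(N+1))$ with $M\ge3+2\log_2(NM+1)$. By induction, every subderivation of size $N'\le N$ has $\ell\le N'M$.

Without disjunction, every source has at most one answer. A conjunction then gives $\ell=\ell_1+\ell_2+2$, and so $\ell\le2N$. ∎

For $S_1$ the last estimate also applies to the goals $G_n$, since all their source answers are roots. Thus on the goals of Theorems 1 and 2, the lower bounds are tight up to the constant in the exponent.

## 7 Applications and Variations

In this section we return to the transformations considered in [9], and then examine two assumptions of our model.

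### 7.1 Other Transformations

Besides distributing conjunction, the transformations in [9] reorder constituents, distribute disjunction, and move **fresh**. Interleaving search already respects moving **fresh** out of a left conjunct, since both goals reach the same state after two transitions. For stepwise schedulers the remaining transformations cannot be made safe at any price.

**Proposition 1.** *No complete stepwise scheduler respects any of the following: commutativity of $\vee$; associativity of $\vee$; commutativity of $\wedge$; the law $g_1\vee(g_2\wedge g_3)=(g_1\vee g_2)\wedge(g_1\vee g_3)$; moving **fresh** out of a disjunct; moving **fresh** out of a right conjunct.*

*Proof.* We take the laws in order, using Lemmas 2 and 3.

- The pulses $\top\vee\mathit{loop}$ and $\mathit{loop}\vee\top$ have different times, $\lambda(0)$ and $\rho(0)$.
- The two bracketings of $\mathit{loop}\vee\top\vee\mathit{loop}$ have different times, $\lambda(\rho(0))$ and $\rho(\lambda(0))$.
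- Swapping the conjuncts of $(x\equiv0\vee x\equiv1)\wedge(x\equiv1\vee x\equiv0)$ amounts to exchanging the constants, which changes the first answer.
- The goal $\top\vee(\mathit{loop}\wedge\mathit{loop})$ has time $\lambda(0)$, while $u\wedge u$ has time $f_u(\lambda(0))>\lambda(0)$.
- Moving $\triangleright$ out of a right disjunct would give $\rho(c+1)=\rho(c)+1$. The range of $\rho$ would then be cofinite, leaving no room for that of $\lambda$. The left disjunct is symmetric.
- Moving $\triangleright$ out of $\mathit{choice}(x)\wedge\triangleright^{c+1}\mathit{test}_i(x)$ would likewise make the ranges of both $\varphi_0$ and $\varphi_1$ cofinite. ∎

### 7.2 A Second Silent Label

The semantics of cut in [9] adds a second kind of transition, which carries a signal up the state. A similar extension removes our bound for (A) and (D1). Let a stepwise node emit either $\circ$ or a new label $\star$ in any silent round, and let it remember which silent labels it has read.

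Define the *search tree* of a goal as follows. A unification is an answer leaf or a failure leaf. A **fresh** or an invocation adds a unary root, and a disjunction adds a binary root. The tree of $g_1\wedge g_2$ is that of $g_1$, with each answer leaf $e$ turned into a unary vertex above the tree of $g_2$ in $e$.

**Proposition 2.** *With two silent labels there is a complete stepwise scheduler which respects (A) and (D1). It emits an answer within $2k$ transitions if that answer is the $k$-th vertex of the search tree in breadth-first order.*

*Proof.* The trace lists the vertices in breadth-first order. A unary vertex is written $\circ$, a binary one $\star\circ$, and an answer leaf as its answer. A failure leaf is written $\star\star$, except that it is written $\circ$ if it is the last vertex of the tree. This agrees with the fixed rules. It can be decoded while reading, since a unary vertex is never last.

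A node keeps a queue of thread names, with one entry for each pending vertex. A disjunction first emits $\star\circ$ and enqueues its two threads. A conjunction enqueues its source. The node then repeatedly removes an entry, reads the next vertex of that thread, emits the corresponding vertex of its own tree, and enqueues an entry for each child. This is correct because breadth-first order on the whole tree restricts to breadth-first order on the tree of each thread.

The code of a vertex changes in only two cases. A source answer becomes $\circ$, with its child in the new thread. The final failure leaf of a thread becomes $\star\star$, using one idle round, unless the queue is empty.

Every vertex is eventually reached, and the two sides of (A) or (D1) have the same tree. ∎

This scheduler finds the answer of $G_n$ in $O(n)$ transitions.

### 7.3 Merging Silent Steps

Now keep the single silent label, but let a node read $\circ$ without emitting it. The length of the top-level trace then no longer measures work, so we count the labels emitted by all subgoals. The *depth* of an answer, or of the start of a subgoal evaluation, is the number of **fresh** and invocation steps on the branch leading to it.

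**Proposition 3.** *If silent labels may be discarded, there is a complete scheduler under which (A), (D1), associativity of $\vee$, and $\top\wedge g=g=g\wedge\top$ hold as equalities of traces. It delivers all answers of depth at most $d$ using at most $(d+1)M(M+1)$ labels in total, where $M$ is the number of subgoal evaluations started at depth at most $d$.*

*Proof.* A trace will encode a linearly ordered collection of answers, with finitely many at each depth, together with a *height* $h\le\infty$ that bounds all depths. It consists of one block for each natural number $k\le h$, with $\circ$ between consecutive blocks. Block $k$ goes through the answers of depth at most $k$ in their linear order. It writes an answer itself if its depth is $k$, and writes $\circ$ otherwise.

The number of silent labels inside a block equals the number of answers in earlier blocks. A reader can therefore find the separators and recover the order. The fixed rules agree with this code. Success is one answer with height 0, failure is no answer with height 1, and prepending $\circ$ increases the height and all depths by one.

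Disjunction puts all left answers before all right answers and takes the larger height. Conjunction orders pairs of answers lexicographically and adds their depths. Its height is the supremum of the source's height and the numbers $\mathrm{depth}(a)+h_a$, where $h_a$ is the height of the thread opened by $a$. Each listed law has the same order, depths and height on both sides.

Block $k$ of a node, and whether another block follows, are determined by the same information about blocks $0,\dots,k$ of its threads. Invocations shift blocks by one. Hence traces are well defined by induction on $k$ and on the goal, and every derivation yields an answer.

Up to overall depth $d$, each subgoal evaluation has at most $M$ answers, since each of them ends in its own unification. It therefore emits at most $(d+1)(M+1)$ labels. ∎

For $G_n$ we have $d=1$ and $M=O(n)$.

## 8 Related Work

The tension between fair search and algebraic laws is well known for particular libraries. Interleaving combinators were given by Kiselyov et al. [5], and streams with explicit suspensions are the basis of µKanren [3]. Arntzenius [1] explains why completeness needs the suspensions. The library of Kiselyov and Fischer [6] documents that its streams form a monad only when results are read as multisets, and Spivey [13] describes a fair variant of nondeterminism that fails the monad laws. Lu, Ma and Friedman [7] compare several fairer schedulers for miniKanren. We know of no earlier lower bound for associative conjunction that covers a whole class of schedulers.

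That a fair disjunction of streams fails to be associative is folklore, which we associate with Kiselyov's discussions of the laws for `mplus`. We claim no novelty for this observation or for the two commutativity cases of Proposition 1. Conjunction behaves differently, as Theorem 3 shows that its associativity is attainable. The counting at the end of Theorem 2 is the usual ping-pong argument for free semigroups.

The closest positive results are those of Seres, Spivey and Hoare [10] and Spivey [11,12], continued by Kidney and Wu [4]. They obtain lawful complete searches by using search trees, or by grouping answers into bags and so giving up the order within a level. Proposition 2 is the tree model in serialized form. Proposition 3 refines the model of levels. Its additional idea is to keep the order across levels and encode it in the silent steps of an ordinary stream.

Rozplokhas and Boulytchev [8] analyze the cost of the fixed scheduler of [9], including the cost of navigating its state. Our lower bounds count only transitions, so they hold however cheaply a transition is implemented.

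## 9 Conclusion and Future Work

We have shown a limit to strengthening the correctness of transformations in [9] from sets of solutions to first answers. Consider schedulers that have one silent label, pass on every silent step, and do not inspect answers. Among them, completeness and associativity of conjunction are compatible, but only with an exponential slowdown. For stepwise schedulers the same holds for both distributive laws, and the slowdown already affects straight goals. A second silent label, or the merging of silent steps, removes the obstacle for (A) and (D1).

Several questions remain. We do not know whether Theorem 1 survives when nodes may inspect answers, or whether the bounds for (D1) and (D2) extend beyond stepwise schedulers. We have not determined whether the factor $\log N$ in the general bound of Theorem 3 can be removed. Our proofs are not mechanized, and the Coq development of [9] would be a natural place to certify them.

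## A Details of Proofs

### A.1 Proof of Lemma 1

We construct the $t$-prefixes for all goals and environments by induction on $t$, and for fixed $t$ by induction on the size of the goal. The 0-prefix is empty, and unifications are immediate. The $t$-prefix of a **fresh** goal or an invocation is $\circ$ followed by the $(t-1)$-prefix of the body.

Before a node emits its $t$-th silent label, it has read fewer than $t$ silent labels from each thread. Everything it has seen, including the kind of each next label, is therefore determined by the shapes of the $t$-prefixes of its threads. These prefixes belong to smaller goals and are finite. In particular, only finitely many threads can have been opened, and only finitely many answers are available.

Every action that does not emit $\circ$ reads an answer, emits an answer, or stops. So after finitely many actions the node either stops or emits its $t$-th silent label.

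The same induction assigns derivations to answers. An answer of a disjunction is identified by a side and an occurrence in that thread. An answer of a conjunction is identified by an occurrence in the source and an occurrence in the thread it opened. Each is emitted at most once, so the assignment is injective. ∎

### A.2 Proof of Lemma 4

For $S_1$, call a round *free* if its address does not begin with $r0$ for any root $r$. Roots are pairwise incomparable, so $r0w\mapsto r1w$ is a length-preserving injection from the other rounds into the free ones. For $S_2$, call a round free if its address does not end with 0.

In both cases no thread owns a free round, the round $\varepsilon$ is free, and at least half of the addresses of each positive length are free. The number of free rounds with addresses of length at most $L$ is thus at least

$$1+\sum_{k=1}^{L}2^{k-1}=2^L.$$

The source is read in every free round until it is exhausted. Its label with address $s$ has position below $2^{|s|+1}$, so it is read in a round whose address has length at most $|s|+1$. Both $\pi_S(s)$ and $\omega(s)$ have length at least $|s|+2$. The thread is therefore open before its first round.

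Different threads own disjoint sets of rounds, and the maps $v\mapsto\pi_S(s)\,v$ and $v\mapsto v\,\omega(s)$ preserve the order of addresses. Hence each label is read in the stated round. ∎
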